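\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\allowdisplaybreaks
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\sign}{sign}

\title{Distributed Thompson sampling beyond clique covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-agent Bayesian optimization, $M$ agents query an unknown function and pass their samples to their neighbors in a graph $G$. Zerefa, Ren, Ma and Li bound the Bayesian average regret of distributed Thompson sampling after $t$ rounds by $\tO(\sqrt{\theta(G)/(Mt)})$, where $\theta(G)$ is the clique cover number. For linear and squared exponential kernels, we prove that agents who sample from their exact local posteriors have regret $\tO(\sqrt{\gamma(G)/(Mt)}+1/t)$, where $\gamma(G)$ is the domination number. This dependence on $\gamma(G)$ is optimal. For Mat\'ern kernels, and for all kernels on finite domains, we bound the regret of each agent in each round in terms of its degree. The earlier analysis identifies the local posterior with the output of Gaussian process regression. We show that the two differ on general graphs, and that the earlier bound is false for agents who use the regression formula. Our bounds do not need this identification.
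\end{abstract}

\section{Introduction}
Bayesian optimization searches for the maximum of a function that is available only through costly, noisy evaluations. The function is given a Gaussian process (GP) prior, and the posterior guides the next query \cite{srinivas}. Thompson sampling queries the maximizer of one posterior draw, and its Bayesian regret is controlled by the maximum information gain of the kernel \cite{russo}.

The method extends to a batch of agents who share all their data \cite{kandasamy}. That analysis loses a factor that grows with the batch size, unless an initialization phase is added. Takeno and Iwazaki \cite{parallel} recently made this loss additive, for a variance-inflated sampler in the frequentist setting.

When data are shared only along the edges of a graph, the question is which feature of the graph determines the speed-up. The closest work is that of Zerefa, Ren, Ma and Li \cite{zerefa}, who partition the graph into cliques and apply the batch analysis to each. Clique covers also govern the kernel bandit bounds of \cite{dubey}. This approach discards every edge between cliques, so on a triangle-free graph it yields at most a constant speed-up.

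Smaller graph parameters are known for finitely many arms, under other protocols. Adversarial bandit algorithms that exchange sampling distributions attain bounds in terms of the independence number \cite{cesa} or individual degrees \cite{baron}. Averaging posteriors between neighbors gives bounds that involve the spectral gap \cite{lalitha}. Kolla, Jagannathan and Gopalan \cite{kolla} attain the domination number by appointing leaders whom the other agents copy. They also show that a class of policies containing the usual conjugate form of Thompson sampling gains essentially nothing on a large star.

\textbf{Our contribution}: We keep the protocol of \cite{zerefa}. Every agent samples from its posterior and sends one query and one observation per round, with no relaying and no assigned roles. Theorem~\ref{thm:degree} replaces the size of an agent's clique by the size of its whole neighborhood, removes the batch factor, and holds in every round. Theorem~\ref{thm:standard} shows that, for linear and squared exponential kernels, an agent also inherits the rate of its best connected neighbor. For these kernels the resulting average regret is as follows, up to logarithms and a term $1/t$ that no algorithm can avoid.
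\begin{center}
\begin{tabular}{lcc}
\hline
Graph & Rate stated in \cite{zerefa} & Corollary~\ref{cor:graph}\\
\hline
arbitrary & $\sqrt{\theta(G)/(Mt)}$ & $\sqrt{\gamma(G)/(Mt)}$\\
star or complete bipartite & $1/\sqrt{t}$ & $1/\sqrt{Mt}$\\
Erd\H{o}s--R\'enyi, fixed edge probability in $(0,1)$ & $1/\sqrt{t}$ & $1/\sqrt{Mt}$\\
\hline
\end{tabular}
\end{center}
For simple regret, the maximum degree replaces the clique number.

These results concern the exact posterior. In \cite{zerefa} that posterior is taken to be the GP returned by the regression formula. Theorem~\ref{thm:counter} shows that if the agents use the formula, the main theorem of \cite{zerefa} fails. The distinction is therefore necessary for any strengthening of that theorem.

\section{Problem Formulation and Preliminaries}
\subsection{Problem Formulation}
Let $\X\subset\mathbb{R}^d$ be compact, and let $f\sim GP(0,k)$ have continuous paths, with $k(x,x)\le1$. Let $x^*$ maximize $f$. All ties are broken by a fixed measurable rule. In round $t$, agent $i\in\{1,\dots,M\}$ chooses $x_{t,i}$ and observes $y_{t,i}$, which is $f(x_{t,i})$ plus independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$.

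The agents are the vertices of an arbitrary undirected graph $G$. Let $N[i]$ consist of $i$ and its neighbors, and put
\[
n_i=|N[i]|,\qquad \bar n_i=\max_{j\in N[i]}n_j .
\]
At the start of round $t$, agent $i$ holds the indexed list $D_{t,i}=(x_{\tau,j},y_{\tau,j})_{\tau<t,\,j\in N[i]}$, of length $(t-1)n_i$. We write $\theta(G)$ for the clique cover number and $\alpha(G)$ for the independence number. The domination number $\gamma(G)$ is the least number of sets $N[j]$ that cover all agents. A maximal independent set is dominating, so $\gamma(G)\le\alpha(G)\le\theta(G)$.

\subsection{Gaussian Process}
For data $Z=(z_s,y_s)_{s\le n}$, let $\mathbf K_Z=[k(z_s,z_{s'})]$ and $\mathbf k_Z(x)=[k(z_s,x)]$. GP regression returns
\[
\mu_Z(x)=\mathbf k_Z(x)^\top(\mathbf K_Z+\sigma^2I)^{-1}\mathbf y,\qquad
k_Z(x,x')=k(x,x')-\mathbf k_Z(x)^\top(\mathbf K_Z+\sigma^2I)^{-1}\mathbf k_Z(x').
\]
Put $\sigma_Z^2(x)=k_Z(x,x)$. The analysis in \cite{zerefa} relies on the identity
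\begin{equation}\label{eq:gauss}
f\mid D_{t,i}\ \sim\ GP(\mu_{D_{t,i}},k_{D_{t,i}}).
\end{equation}
This holds if $i$ is adjacent to every other agent in its component, since each query that $i$ sees is then a randomized function of data that $i$ already holds. In general, a neighbor's query depends on observations hidden from $i$, so its location is itself evidence about $f$. In the terminology of \cite{rubin}, the design is not ignorable. We do not assume \eqref{eq:gauss}.

\subsection{Regret}
Let $\Gamma(x)=f(x^*)-f(x)$ and $r_{t,i}=\E\,\Gamma(x_{t,i})$. The Bayesian average and simple regrets of \cite{zerefa} are
\[
R_{AB}(t)=\frac1{Mt}\sum_{\tau=1}^t\sum_{i=1}^M r_{\tau,i},\qquad
R_{SB}(t)=\min_{\tau\le t,\ i\le M}r_{\tau,i}.
\]
First-round queries are independent of $f$. Every algorithm therefore has $r_{1,i}=r_0:=\E f(x^*)$ and $R_{AB}(t)\ge r_0/t$.

\subsection{Thompson Sampling}
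Agent $i$ uses fresh private randomness to draw $\hat f_{t,i}$ from the conditional law of $f$ given $D_{t,i}$, and queries its maximizer. Consequently
\begin{equation}\label{eq:match}
(D_{t,i},\hat f_{t,i},x_{t,i})\quad\text{and}\quad(D_{t,i},f,x^*)\quad\text{have the same law.}
\end{equation}
We call the rule that draws from $GP(\mu_{D_{t,i}},k_{D_{t,i}})$ instead the \emph{plug-in sampler}. The two rules agree whenever \eqref{eq:gauss} holds.

\section{Algorithm: Distributed Thompson Sampling}
Algorithm~\ref{alg} is the protocol of \cite{zerefa}, with the posterior understood as the true conditional law. It is well defined by induction on $t$, because the prior, the graph and the rules for earlier rounds determine the joint law of $(f,D_{t,i})$.

\begin{algorithm}[ht]
\caption{Distributed Thompson sampling, as run by agent $i$}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Draw $\hat f_{t,i}$ from the law of $f$ given $D_{t,i}$
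\State Evaluate at $x_{t,i}=\arg\max_x\hat f_{t,i}(x)$ and record $y_{t,i}$
\State Exchange this round's pairs with the neighbors to form $D_{t+1,i}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Result}
The maximum information gain is $\Psi_n=\max\frac12\log\det(I+\sigma^{-2}\mathbf K_Z)$, taken over lists of $n$ points with repetitions allowed. Put $C_2=2/\log(1+\sigma^{-2})$. For finite $\X$ and any partition of the agents into cliques $V_1,V_2,\dots$, Theorem~3.1 of \cite{zerefa} asserts that
\begin{equation}\label{eq:old}
R_{AB}(t)\le\frac1M\sum_l|V_l|\Bigg(\frac{C_1}{t|V_l|}+\sqrt{\frac{C_2\,\xi_{|V_l|}\,\beta_t\Psi_{t|V_l|}}{t|V_l|}}\Bigg).
\end{equation}
Here $C_1$ is an absolute constant, $\beta_t=2\log(t^2M|\X|)$, and $\frac12\log\xi_n$ bounds the information in fewer than $n$ further queries. In particular one may take $\xi_1=1$.

Order all queries by round and then by agent. A \emph{stream} $Z=(z_s,y_s)_{s\le n}$ is the list of observations at a nonrandom set of (round, agent) pairs. Let $\mathcal F_s$ be generated by the data of the agent who chooses $z_s$, and let $p_s$ be the law of $x^*$ given $\mathcal F_s$. Let $\mathcal G_s$ be generated by $f$ and by all queries and observations in the network that precede $z_s$. Under Algorithm~\ref{alg},
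\begin{equation}\label{eq:stream}
x^*\mid\mathcal F_s\sim p_s,\qquad z_s\mid\mathcal G_s\sim p_s,\qquad
e_s:=y_s-f(z_s)\ \text{ is independent of }(\mathcal G_s,z_s).
\end{equation}
Thus each query comes from a distribution under which $x^*$ is a typical point, whatever the querying agent knows. Our main observation is that $n$ such queries reduce the uncertainty \emph{at $x^*$} even when the $\mathcal F_s$ are not nested. This is why cliques are unnecessary.

\begin{theorem}\label{thm:degree}
Let $\X$ be finite, $\beta=2+2\log|\X|$ and $\kappa_n=1+5\sqrt{C_2\Psi_n}/\sigma$. Under Algorithm~\ref{alg}, for every graph, every agent $i$, every $t\ge2$ and every integer $1\le n\le(t-1)n_i$,
\begin{equation}\label{eq:round}
r_{t,i}\le2\kappa_n\sqrt{\frac{C_2\beta\Psi_n}{n}} .
\end{equation}
Consequently, for any integers $1\le m_i\le n_i$,
\begin{equation}\label{eq:new}
R_{AB}(t)\le\frac{r_0}t+\frac4M\sum_{i=1}^M\kappa_{tm_i}\sqrt{\frac{C_2\beta\Psi_{tm_i}}{tm_i}} .
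\end{equation}
For any agent that satisfies \eqref{eq:gauss}, the factor $\kappa$ may be replaced by $1$.
\end{theorem}

\begin{proof}
Let $Z$ consist of the first $n$ entries of $D_{t,i}$. By \eqref{eq:match} and Lemma~\ref{lem:cover} in Appendix~\ref{app:analysis},
\begin{equation}\label{eq:var}
\E\,\sigma_Z^2(x_{t,i})=\E\,\sigma_Z^2(x^*)\le4C_2\Psi_n/n .
\end{equation}
Following \cite{russo}, we split the regret into three terms:
\[
r_{t,i}=\underbrace{\E[f(x^*)-\mu_Z(x^*)]}_{S1}+\underbrace{\E[\mu_Z(x^*)-\mu_Z(x_{t,i})]}_{S2}+\underbrace{\E[\mu_Z(x_{t,i})-f(x_{t,i})]}_{S3}.
\]

\textbf{S2.} The function $\mu_Z$ is determined by $D_{t,i}$, so $S2=0$ by \eqref{eq:match}.

\textbf{S1 and S3.} Lemma~\ref{lem:conf} gives $|f-\mu_Z|\le W_0+W_1\sigma_Z$ on $\X$, with second-moment bounds on $W_0$ and $W_1$. By Cauchy--Schwarz and \eqref{eq:var}, each of $S1$ and $S3$ is at most
\[
\sqrt{\frac{C_2\beta\Psi_n}n}+\frac{5\sqrt{C_2\beta\Psi_n}}{2\sigma}\cdot2\sqrt{\frac{C_2\Psi_n}n}
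=\kappa_n\sqrt{\frac{C_2\beta\Psi_n}n}.
\]
This proves \eqref{eq:round}.

\textbf{The Gaussian case.} If \eqref{eq:gauss} holds, use the same splitting with $D=D_{t,i}$ in place of $Z$. Then $S3=0$, since $x_{t,i}$ and $f$ are independent given $D$. For any centered Gaussian variables $(g_x)_{x\in\X}$ of variance at most one,
\begin{equation}\label{eq:max}
\E\max_xg_x^2\le\int_0^\infty\min\{1,|\X|e^{-u/2}\}\,du=\beta .
\end{equation}
As in \cite{takeno}, apply this conditionally on $D$ to $g_x=(f(x)-\mu_D(x))/\sigma_D(x)$, with $0/0=0$. Cauchy--Schwarz gives $S1\le\sqrt{\beta\,\E\sigma_D^2(x^*)}$. Since $\sigma_D\le\sigma_Z$, \eqref{eq:var} gives \eqref{eq:round} with $\kappa_n=1$.

Finally, take $n=(\tau-1)m_i$ in round $\tau\ge2$. Both $\Psi_n$ and $\kappa_n$ are nondecreasing, and $\sum_{\tau=2}^t(\tau-1)^{-1/2}\le2\sqrt t$. This gives \eqref{eq:new}.
\end{proof}

Under the premise \eqref{eq:gauss} of \cite{zerefa}, choosing $m_i$ to be the size of the clique containing $i$ recovers the leading term of \eqref{eq:old}, up to an absolute constant. It does so without $\xi$ and without $\log(t^2M)$. The choice $m_i=n_i$ uses every edge. Without that premise, we pay the factor $\kappa_n$.

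For the three kernel families considered in \cite{zerefa}, the next theorem loses only logarithms and allows continuous domains. From here on, $C$ and $O(\cdot)$ hide constants that depend only on $\X$, $k$ and $\sigma$, and $\tO(\cdot)$ also hides powers of $\log(Mt)$.

\begin{theorem}\label{thm:standard}
Let $\X\subset\mathbb R^d$ be compact. Under Algorithm~\ref{alg}, the following hold for every graph, every agent $i$ and every $t\ge2$.
\begin{enumerate}
\item[(a)] For the linear and squared exponential kernels,
\[
r_{t,i}=\tO\left(\min\left\{\frac1{\sqrt{tn_i}},\ \frac1{\sqrt{t\bar n_i}}+\frac1t\right\}\right).
\]
\item[(b)] For the Mat\'ern kernel of any smoothness $\nu>0$, $\ r_{t,i}=O\big((tn_i)^{-\nu/(2\nu+d)}\sqrt{\log(tn_i)}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We approximate $f$ by a finite model, prove a tail bound in terms of an agent's own degree, and then transfer that bound across an edge.

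Fix an integer $H\ge3$. A \emph{local model} with parameters $(m,q,L,\varepsilon)$, where $L\ge\log\max\{H,m\}$, starts from a partition of $\X$ into $m$ Borel cells. Each cell $c$ carries a linear space $U_c$ of Borel functions, of dimension at most $q$ and containing the constants. It also carries a subset $\mathcal A_c\subset U_c$ with at most $e^L$ elements. A function $F$ is \emph{regular} if, on every cell $c$, both $F$ and the constant $\max_\X F$ are uniformly within $\varepsilon$ of members of $\mathcal A_c$. We require $f$ to be regular with probability at least $1-1/H$. Lemma~\ref{lem:model} constructs such models. Put $\Lambda=mq^3L$.

For $x\in c$, let $\mathcal S(x)$ be the family of sets
\[
\{z\in c:\ |g(z)-g'(z)|\ge|g(x)-g'(x)|/q\},\qquad g,g'\in\mathcal A_c .
\]
The \emph{depth} of $x$ in a stream $Z$ is $\dep_Z(x)=\min_{S\in\mathcal S(x)}\#\{s:z_s\in S\}$. If $Z$ is part of $D_{t,i}$ and has length $n\le H$, then \eqref{eq:match} and Lemma~\ref{lem:depth} give, for $b\ge0$,
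\begin{equation}\label{eq:depth}
\PP(\dep_Z(x_{t,i})\le b)=\PP(\dep_Z(x^*)\le b)\le100\,mq(b+L)/n .
\end{equation}

\textbf{Step 1: a tail bound.} Let $Z=D_{t,i}$ and suppose that $n=(t-1)n_i\le H$. We claim that
\begin{equation}\label{eq:tail}
\PP(\Gamma(x_{t,i})>u)\le C\Lambda(1+u^{-2})/n\qquad\text{for }u\ge16q\varepsilon .
\end{equation}
We compare two candidate functions only where they disagree, an idea from \cite{amortila}. Put $\Delta=u/4$. For $g,g'\in\mathcal A_c$, let
\[
I=\{s:z_s\in c,\ |g(z_s)-g'(z_s)|\ge\Delta/q\},\qquad a_s=\sign(g(z_s)-g'(z_s)).
\]
Call $F$ \emph{consistent} with $Z$ if $|\sum_{s\in I}a_s(y_s-F(z_s))|\le\sigma\sqrt{10L|I|}$ for all $c,g,g'$.

Membership in $I$ and the sign $a_s$ are fixed before $e_s$ is drawn. The successive variables $a_se_s$, $s\in I$, therefore form an initial segment of an i.i.d.\ $\mathcal N(0,\sigma^2)$ sequence. A union bound over $c$, $g$, $g'$ and $|I|$ shows that $f$ is inconsistent with probability at most $e^{4L}e^{-5L}\le1/H$. By \eqref{eq:match}, with probability at least $1-4/H$ both $f$ and $\hat f=\hat f_{t,i}$ are regular and consistent.

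On this event, let $g,g'\in\mathcal A_c$ approximate $f$ and $\hat f$ on $c$. Since $\Delta/q\ge4\varepsilon$,
\[
\frac{|I|\Delta}{2q}\le\sum_{s\in I}a_s\big(f(z_s)-\hat f(z_s)\big)\le2\sigma\sqrt{10L|I|},
\qquad\text{so}\qquad |I|\le b:=\frac{160\sigma^2q^2L}{\Delta^2}.
\]
If $x\in c$ and $|f(x)-\hat f(x)|>2\Delta$, then $|g(x)-g'(x)|\ge\Delta$, and hence $\dep_Z(x)\le|I|\le b$. Moreover,
\[
\Gamma(x_{t,i})\le(f-\hat f)(x^*)+(\hat f-f)(x_{t,i}).
\]
Thus $\Gamma(x_{t,i})>4\Delta$ forces $x^*$ or $x_{t,i}$ to have depth at most $b$, and \eqref{eq:depth} gives \eqref{eq:tail}.

\textbf{Step 2: the agent's own degree.} We have $\Gamma\le2\|f\|_\infty$. By Gaussian concentration of the supremum, there is $1\le B=O(\sqrt{\log H})$ with $\E(2\|f\|_\infty-B)_+\le1/H$. Take $H=2tn_i$, and integrate over $[0,B]$ the smaller of $1$ and the bound \eqref{eq:tail}. This gives
\[
r_{t,i}\le16q\varepsilon+C\sqrt{\Lambda/n}+C\Lambda B/n+1/H .
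\]
For the kernels in (a), Lemma~\ref{lem:model} gives $\Lambda=\tO(1)$ and $\varepsilon=\tO(1/H)$, which proves the first bound in (a). For the Mat\'ern kernel, take $1/h=\lceil n^{1/(2\nu+d)}\rceil$ in that lemma. Then $\Lambda=O(h^{-d}\log H)$ and $q\varepsilon=O(h^\nu\sqrt{\log H})$, which proves (b).

\textbf{Step 3: a neighbor's degree.} The idea is that a poor point can have large depth among a neighbor's queries only if many of those queries are poor. We may assume $t\ge4$, since $r_{t,i}=O(1)$. Choose $j\in N[i]$ with $n_j=\bar n_i$, and take $H=2t\bar n_i$.

Let $Z$ now consist of the observations made by $j$ in rounds $t/2\le\tau<t$. This stream is part of $D_{t,i}$ and has length $n=\lfloor t/2\rfloor$. Fix $u\ge16q\varepsilon$, and let $J=\#\{s:\Gamma(z_s)>u\}$. Applying \eqref{eq:tail} to agent $j$ in each of these rounds gives
\[
\E J\le n\pi,\qquad\text{where }\ \pi=C\Lambda(1+u^{-2})/(t\bar n_i).
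\]

Suppose that $f$ is regular and that $x\in c$ has $\Gamma(x)>2qu$. Let $g,g'\in\mathcal A_c$ approximate the constant $f(x^*)$ and the function $f$, so that $|g-g'-\Gamma|\le2\varepsilon$ on $c$. Since $\Gamma\ge0$, every $z$ in the corresponding member of $\mathcal S(x)$ satisfies
\[
\Gamma(z)\ge(2qu-2\varepsilon)/q-2\varepsilon>u .
\]
Hence $\dep_Z(x)\le J$. By \eqref{eq:depth} and Markov's inequality, for every $b>0$,
\[
\PP(\Gamma(x_{t,i})>2qu)\le\frac1H+\frac{100\,mq(b+L)}n+\frac{n\pi}b .
\]
Choose $b=n\sqrt{\pi/(mq)}$ and write $v=2qu$. We obtain
\[
\PP(\Gamma(x_{t,i})>v)\le C\Lambda\left(\frac{1+1/v}{\sqrt{t\bar n_i}}+\frac1t\right)\qquad\text{for }v\ge32q^2\varepsilon .
\]
The models of Lemma~\ref{lem:model} have $\varepsilon\ge1/H$, so integration over $[0,B]$ gives
\[
r_{t,i}\le32q^2\varepsilon+C\Lambda\log H\left(\frac1{\sqrt{t\bar n_i}}+\frac1t\right)+\frac1H .
\]
This is the second bound in (a).
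\end{proof}

Step 3 resembles the imitation principle of social learning \cite{gale}, by which a payoff-maximizing agent does at least as well as a neighbor it could copy. That principle does not apply directly here, because a Thompson sampler does not maximize its expected payoff. Summing Theorem~\ref{thm:standard} over agents and rounds gives bounds for the network.

\begin{corollary}\label{cor:graph}
Let $\underline\gamma=\sum_i1/\bar n_i$, $\underline\alpha=\sum_i1/n_i$ and $n_{\max}=\max_in_i$. Then $\underline\gamma\le\gamma(G)$ and $\underline\gamma\le\underline\alpha\le\alpha(G)$. For $t\ge2$ and the linear or squared exponential kernel, Algorithm~\ref{alg} satisfies
\[
R_{AB}(t)=\tO\left(\sqrt{\frac{\underline\gamma}{Mt}}+\frac1t\right),\qquad
R_{SB}(t)=\tO\left(\frac1{\sqrt{tn_{\max}}}\right).
\]
For the Mat\'ern kernel, it satisfies
\[
R_{AB}(t)=\tO\left(\Big(\frac{\underline\alpha}{Mt}\Big)^{\nu/(2\nu+d)}+\frac1t\right),\qquad
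R_{SB}(t)=\tO\left((tn_{\max})^{-\nu/(2\nu+d)}\right).
\]
\end{corollary}

\begin{proof}
Every $i\in N[j]$ has $\bar n_i\ge n_j$, so $\sum_{i\in N[j]}1/\bar n_i\le1$. Summing over $j$ in a smallest dominating set gives $\underline\gamma\le\gamma(G)$. Also $\underline\gamma\le\underline\alpha$, since $\bar n_i\ge n_i$. The inequality $\underline\alpha\le\alpha(G)$ is the Caro--Wei bound \cite{alon}.

For $R_{AB}$, sum Theorem~\ref{thm:standard} over rounds, add the first-round cost $r_0$, and apply Jensen's inequality to the average over agents. For $R_{SB}$, take an agent of maximum degree in round $t$.
\end{proof}

A complete bipartite graph has $\theta(G)\ge M/2$ and $\underline\gamma\le2$. An Erd\H{o}s--R\'enyi graph with fixed edge probability in $(0,1)$ has, with high probability, all degrees of order $M$ and all cliques of size $O(\log M)$. It therefore has $\underline\alpha=O(1)$ and $\theta(G)=\Omega(M/\log M)$. This gives the table in the introduction.

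The dependence on $\gamma(G)$ is optimal up to logarithms. Let $\X$ be the unit sphere in dimension $d\ge2$, with $k(x,x')=x^\top x'/d$ and $\sigma=1$. By \cite[Theorem~2.1]{rt}, every sequential policy with $n\ge d^2$ queries has Bayesian cumulative regret at least $cd\sqrt n$, for an absolute constant $c>0$. Let $G$ be a disjoint union of $\gamma$ equal stars, or of $\gamma$ equal cliques. Each component runs a sequential policy with $Mt/\gamma$ queries. Hence every algorithm has $R_{AB}(t)\ge\max\{cd\sqrt{\gamma/(Mt)},\,r_0/t\}$ once $Mt\ge\gamma d^2$.

\section{Failure of the Plug-in Sampler}
\subsection{Construction}
In the instance below, well-informed agents measure certain coefficients only when those coefficients are positive. Their neighbors ignore this selection, and so overestimate the sum of the coefficients. Hamidi and Bayati \cite{hamidi} used a related bias to defeat linear Thompson sampling under a mismatched model. All constants in this subsection are absolute.

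\begin{theorem}\label{thm:counter}
Let $\sigma=1$. For every sufficiently large $T$, there are a finite set $\X$, a kernel $k\le1$ and a complete bipartite graph with the following properties. The right side of \eqref{eq:old} at $t=T$, for the partition into single agents, is $O(T^{-1/2}\log^{5/2}T)$. If all agents use the plug-in sampler, then $R_{AB}(T)\ge1/6$.
\end{theorem}

\begin{proof}
Put $\ell=\log T$, $K=T^3$, $\delta=T^{-3}$, $A=\lceil T^{17/2}\rceil$ and $J=\lceil e^{\ell^4}\rceil$. The graph joins each of $A$ \emph{hubs} to each of $T^{14}$ \emph{outer agents}. The domain consists of a point $x_\circ$ and the \emph{ordinary} points
\[
(\zeta,u,a,b)\in\{\pm1\}\times\{0,1\}\times\{1,\dots,K\}\times\{1,\dots,J\}.
\]
We call $a$ the \emph{index} of such a point and $(a,b)$ its \emph{label}. With independent standard normal variables $w_0,\dots,w_K$ and $h_{a,b}$, let
\[
f(\zeta,u,a,b)=\tfrac12\zeta w_0+\delta uw_a+\frac{h_{a,b}}T,\qquad
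f(x_\circ)=\frac1{T\sqrt K}\sum_{a=1}^Kw_a .
\]
The kernel is the sum of a rank-one kernel bounded by $1/4$ and a kernel bounded by $2/T^2$. Hence $k\le1$ and $2\Psi_T\le\log(1+T)+2/T$. Also $\beta_T=O(\ell^4)$, which gives the first claim.

Call an event \emph{negligible} if its probability decays faster than every power of $T$. We go through the queries in order and discard polynomially many events, which are uniformly negligible. Step 2 shows inductively that no label is used twice outside these events.

\textbf{Step 1: the plug-in draws.} Until a label is repeated, we can absorb $h_{a,b}/T$ into the noise and write $y_s=\langle\psi_s,w\rangle+e_s$. The vector $\psi_s\in\mathbb R^{K+1}$ takes at most $2K+3$ values, and we write $\psi_\circ$ for its value at $x_\circ$. Given $w$, the past and the query, $e_s$ is $\mathcal N(0,v_s)$. Here $v_s=1$ at $x_\circ$ and $v_s=v:=1+T^{-2}$ elsewhere.

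An agent draws $\hat w\sim\mathcal N(\bar w,V^{-1})$, where, with sums over its data,
\begin{equation}\label{eq:normal}
V=I+\sum_s\psi_s\psi_s^\top/v_s,\qquad V(\bar w-w)=-w+\sum_s\psi_se_s/v_s .
\end{equation}
Given $\hat w$, it draws the $\hat h_{a,b}$ independently. Their law is $\mathcal N(0,1)$ for labels that the agent has not seen, and $\mathcal N\big((y_s-\langle\psi_s,\hat w\rangle)/(Tv),1/v\big)$ for the label of observation $s$.

By Gaussian tail bounds, we may assume the following for all agents and rounds.
\begin{itemize}
\item Each of $w_0,\dots,w_K$, $Tf(x_\circ)$ and $e_s$ has absolute value at most $\ell$.
\item If $N$ observations of the agent share a value of $\psi_s$, their errors $e_s$ sum to at most $\ell\sqrt N$ in absolute value. Here we take a union bound over $N$.
\item The standard normal variables used to draw $\hat w$ and the seen $\hat h_{a,b}$ have absolute value at most $\ell$, and $|\langle\psi_\circ,\hat w-\bar w\rangle|\le\ell/T$.
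\item The largest unseen $\hat h_{a,b}$ lies in $[\ell^2,2\ell^2]$.
\end{itemize}
Grouping equal $\psi_s$ and applying Cauchy--Schwarz gives $\|\sum_s\psi_se_s/v_s\|_{V^{-1}}\le\ell\sqrt{2K+3}$. Let $N_0$ be the number of the agent's observations with $u=0$. It follows from \eqref{eq:normal} that
\begin{equation}\label{eq:crude}
\|\bar w-w\|_V,\ \|\hat w-w\|_V\le W:=4\ell\sqrt K,\qquad
|\bar w_0-w_0|,\ |\hat w_0-w_0|\le3W/\sqrt{N_0}.
\end{equation}

\textbf{Step 2: the best ordinary point.} Suppose that $t=1$ or $N_0\ge A/5$. Step 3 shows that the second condition holds from round 2 on. By \eqref{eq:crude}, all residuals $|y_s-\langle\psi_s,\hat w\rangle|$ at ordinary points are at most $\ell+1$. Every seen $\hat h_{a,b}$ is therefore at most $2\ell$.

The best ordinary point for the draw $\hat f$ has $\zeta=\sign\hat w_0$ and $u=\mathbb I\{\hat w_a>0\}$. Its label maximizes $\hat h_{a,b}+T\delta\hat w_a^+$, and the second summand lies in $[0,\eta]$ with $\eta=5\ell/\sqrt T$. So the label is unseen, and the value of $\hat f$ at this point lies in $[\ell^2/T,\ell]$. For each index, the best unseen label is uniformly distributed. The probability that the chosen label was used earlier anywhere in the network is thus at most $MT/(J-MT)$, which is negligible.

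Let $X_1,\dots,X_Q$ be independent standard normal variables. Shifting $X_1$ and applying Jensen's inequality gives
\[
\PP\Big(X_1>\max_{l>1}X_l+\eta\Big)=\frac1Q\,\E\,e^{-\eta\max_lX_l-\eta^2/2}\ge\frac1Q\,e^{-\eta\sqrt{2\log Q}-\eta^2/2}.
\]
Apply this to the $Q\le KJ$ unseen labels, of which each index has at least $J-MT$. Given the past and $\hat w$, the best ordinary point has any prescribed index with probability at least $(1-o(1))/K$.

\textbf{Step 3: the first round.} Here $\hat f(x_\circ)\le\ell/T$, so all queries are ordinary. Each triple $(\zeta,u,a)$ has probability at least $(1-o(1))/(4K)$. Each index has probability at most $1/K$, by symmetry. By Chernoff bounds, we may assume that each triple is chosen by at least a fraction $1/(5K)$ of each side of the graph, and each index by at most $2A/K$ hubs. In particular, every agent has $N_0\ge A/5$ afterwards.

\textbf{Step 4: the hubs.} For a hub in any round $t\ge2$, the first-round data with $u=1$, paired over $\zeta=\pm1$, give $V\succeq T^5I/5$. By \eqref{eq:crude}, $\|\hat w-w\|\le T^{-1/2}$. Thus $\hat f(x_\circ)\le(\ell+1)/T<\ell^2/T$, and hubs never query $x_\circ$. A hub query with index $a$ has $u=1$ if $w_a>T^{-1/2}$, and $u=0$ if $w_a<-T^{-1/2}$. The hubs draw independently given the past. By Step 2 and Chernoff bounds, we may assume that in each round each index is chosen by at least $A/(2K)$ hubs.

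\textbf{Step 5: the outer agents.} Outside a negligible event, at least $K/3$ indices have $w_a<-T^{-1/2}$, at most $KT^{-1/2}$ indices have $|w_a|\le T^{-1/2}$, and $\sum_{a\ge1}w_a^+\ge0.39K$.

Consider an outer agent in a round $T/2\le t\le T$. Let $I_a$ be the set of its observations with index $a$ and $u=1$, and put $\rho_a=\delta^2|I_a|/v$. By Steps 3 and 4,
\begin{align*}
w_a>T^{-1/2}&\ \Longrightarrow\ |I_a|\ge TA/(5K)\ \Longrightarrow\ \rho_a\ge\sqrt T/6,\\
w_a<-T^{-1/2}&\ \Longrightarrow\ |I_a|\le2A/K+T\ \Longrightarrow\ \rho_a\le3/\sqrt T .
\end{align*}
Also $N_0\ge TA/15$, so \eqref{eq:crude} gives $|\bar w_0-w_0|/\delta=O(\ell T^{-1/4})$. Row $a$ of \eqref{eq:normal} reads
\[
(1+\rho_a)\bar w_a=\rho_aw_a+\frac\delta v\sum_{s\in I_a}\Big(e_s-\frac{\zeta_s}2(\bar w_0-w_0)\Big)
+\frac1{T\sqrt K}\sum_{s:\,\psi_s=\psi_\circ}\big(e_s-\langle\psi_\circ,\bar w-w\rangle\big).
\]
The middle term on the right is $O(\ell\sqrt{\rho_a}+\rho_a\ell T^{-1/4})$. The last sum contains only the agent's own queries, so it has at most $T$ terms, each bounded by $\ell+W/T$. The last term is therefore $O(\ell/T)$.

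It follows that $\bar w_a=w_a^++O(\ell T^{-1/4})$ when $|w_a|>T^{-1/2}$, and that $\bar w_a=O(\ell)$ otherwise. Hence
\[
\hat f(x_\circ)\ge(0.39-o(1))\sqrt K/T-\ell/T\ge\sqrt T/3>\ell ,
\]
and the agent queries $x_\circ$. This query has regret at least $|w_0|/2-(|h_{1,1}|+\ell)/T$. The outer agents are a fraction $1-o(1)$ of all agents, and the discarded events have total probability $o(1)$. Therefore $R_{AB}(T)\ge\frac14\E|w_0|-o(1)>1/6$.
\end{proof}

\subsection{Discussion}
On the same instance, \eqref{eq:new} with $m_i=1$ shows that Algorithm~\ref{alg} has average regret $O(T^{-1/2}\log^3T)$. So \eqref{eq:gauss} fails in general, and the failure can separate vanishing from constant regret. For the plug-in sampler, one step of \cite{zerefa} that breaks down is the claim that $x_{t,i}$ and $x^*$ have the same conditional law. The problem does not arise on disjoint unions of cliques. Our instance uses a specially built kernel, and it does not contradict the experiments in \cite{zerefa}.

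Our upper bounds have three limitations. First, the exact posterior depends on $G$, and we give no efficient method for sampling from it. Second, for a general kernel on a general graph, we do not know whether $\kappa_n$ can be removed. Third, for Mat\'ern kernels we obtain the degree bound but not the domination bound. Our Mat\'ern exponent is that of $\sqrt{\Psi_n/n}$ under the estimate $\Psi_n=\tO(n^{d/(2\nu+d)})$. For a single agent and sufficiently large $\nu$, faster high-probability rates are known for an upper confidence bound algorithm \cite{iwazaki}.

\section{Conclusion}
Distributed Thompson sampling with exact posteriors benefits from every edge of the communication graph. Each agent's regret is governed by the number of samples it receives, whether or not its neighbors communicate with one another. For linear and squared exponential kernels, each agent also inherits the rate of its best connected neighbor, which replaces the clique cover number by the domination number. Sampling from the GP regression formula can instead lead to constant average regret. A natural next step is to find a tractable approximation of the local posterior that retains these guarantees.

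\appendix
\section{Additional Analysis}\label{app:analysis}
In the first three lemmas $\X$ is finite. We write $k(x,x')=\langle\phi(x),\phi(x')\rangle$ with $\phi(x)\in\mathbb R^{|\X|}$ and $\|\phi(x)\|\le1$, and we put $\phi_s=\phi(z_s)$. Minimizing a quadratic shows that
\begin{equation}\label{eq:ridge}
\sigma_Z^2(x)=\min_{a\in\mathbb R^n}\Big\|\phi(x)-\sum_sa_s\phi_s\Big\|^2+\sigma^2\|a\|^2=\|\phi(x)\|_{V^{-1}}^2,
\qquad V=I+\sigma^{-2}\sum_s\phi_s\phi_s^\top .
\end{equation}
The minimizer is $a_s(x)=\sigma^{-2}\phi_s^\top V^{-1}\phi(x)$, and $\mu_Z(x)=\sum_sa_s(x)y_s$.

\begin{lemma}\label{lem:dim}
Let $p$ be a distribution on $\X$, let $\Sigma=\E_{x\sim p}\,\phi(x)\phi(x)^\top$, and let $\lambda=(1+\sigma^2)/n$. Then
\[
\lambda\tr[\Sigma(\Sigma+\lambda I)^{-1}]\le2C_2\Psi_n/n .
\]
\end{lemma}
\begin{proof}
Put $v=1+\sigma^2$. Draw $z_1,\dots,z_n$ independently from $p$, and let $l_1,\dots,l_n$ be the eigenvalues of their kernel matrix. Let $Q=vI+\sum_s\phi_s\phi_s^\top$ and $b_s=\phi_s^\top(Q-\phi_s\phi_s^\top)^{-1}\phi_s$, so that $b_s\le1$.

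Independence and operator convexity of the inverse give $\E b_s\ge\tr[\Sigma(vI+n\Sigma)^{-1}]$. The Sherman--Morrison formula gives $\phi_s^\top Q^{-1}\phi_s=b_s/(1+b_s)\ge b_s/2$. Summing over $s$,
\[
\tr[\Sigma(\Sigma+\lambda I)^{-1}]\le2\,\E\sum_j\frac{l_j}{l_j+v}.
\]
It now suffices to show that $vl/(l+v)\le F(l):=\log(1+l\sigma^{-2})/\log(1+\sigma^{-2})$, because $\sum_jF(l_j)\le C_2\Psi_n$. For $l\le1$, concavity gives $F(l)\ge l\ge vl/(l+v)$. For $l\ge1$, the inequalities $\log x\ge1-1/x$ and $\log(1+\sigma^{-2})\le\sigma^{-2}$ give
\[
F(l)=1+\frac{\log\big((l+\sigma^2)/v\big)}{\log(1+\sigma^{-2})}\ge1+\frac{\sigma^2(l-1)}{l+\sigma^2}=\frac{vl}{l+\sigma^2}\ge\frac{vl}{l+v}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cover}
Under Algorithm~\ref{alg}, every stream $Z$ of length $n$ satisfies $\E\,\sigma_Z^2(x^*)\le4C_2\Psi_n/n$.
\end{lemma}
\begin{proof}
Let $\lambda=(1+\sigma^2)/n$, $\Sigma_s=\E_{x\sim p_s}\phi(x)\phi(x)^\top$ and $u_s=(\Sigma_s+\lambda I)^{-1}\phi(x^*)$. The vector $u_s$ is $\mathcal G_s$-measurable. In \eqref{eq:ridge}, use the weights $a_s=\langle\phi_s,u_s\rangle/n$. Since $\phi(x^*)=\frac1n\sum_s(\Sigma_s+\lambda I)u_s$,
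\[
\phi(x^*)-\sum_sa_s\phi_s=\frac\lambda n\sum_su_s+\frac1n\sum_s(\Sigma_s-\phi_s\phi_s^\top)u_s .
\]
Because $z_s\mid\mathcal G_s\sim p_s$, the terms of the last sum are martingale differences. Their conditional second moments are at most $\E[\langle\phi_s,u_s\rangle^2\mid\mathcal G_s]=u_s^\top\Sigma_su_s$. Using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, we obtain
\begin{align*}
\E\,\sigma_Z^2(x^*)&\le\frac{2\lambda^2}n\sum_s\E\|u_s\|^2+\frac{2+\sigma^2}{n^2}\sum_s\E\,u_s^\top\Sigma_su_s\\
&\le\frac{2\lambda}n\sum_s\E\,\phi(x^*)^\top(\Sigma_s+\lambda I)^{-1}\phi(x^*)\\
&=\frac{2\lambda}n\sum_s\E\tr[\Sigma_s(\Sigma_s+\lambda I)^{-1}].
\end{align*}
The second line uses $(2+\sigma^2)/n\le2\lambda$. In the third line, each summand is conditioned on its own $\mathcal F_s$, given which $\Sigma_s$ is fixed and $x^*\sim p_s$. Lemma~\ref{lem:dim} completes the proof.
\end{proof}

\begin{lemma}\label{lem:conf}
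For every stream $Z$ of length $n$ there are random variables $W_0,W_1\ge0$, on an enlarged probability space, such that $|f(x)-\mu_Z(x)|\le W_0+W_1\sigma_Z(x)$ for all $x$, and
\[
\E W_0^2\le C_2\beta\Psi_n/n,\qquad(\E W_1^2)^{1/2}\le\frac5{2\sigma}\sqrt{C_2\beta\Psi_n}.
\]
\end{lemma}
\begin{proof}
Consider an auxiliary experiment $Z'$ that evaluates $f$, with fresh noise, at $n$ points, each chosen to maximize the current GP variance. These points are nonrandom. The successive variances at the chosen points sum to at most $C_2\Psi_n$ \cite{srinivas}, so $\max_x\sigma_{Z'}^2(x)\le C_2\Psi_n/n$.

Write $f=\langle w,\phi\rangle+h$, where $\langle w,\phi\rangle=\mu_{Z'}$ and $w$ lies in the span of the auxiliary features. Then
\[
\E\|w\|^2=\tr[\mathbf K_{Z'}(\mathbf K_{Z'}+\sigma^2I)^{-1}]\le2\Psi_n .
\]
Also $h(x)\sim\mathcal N(0,\sigma_{Z'}^2(x))$, so $W_0=\|h\|_\infty$ has the stated bound by \eqref{eq:max}.

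Let $Y_s=\sigma^{-2}\sum_{l\le s}\phi_le_l$ and $V_s=I+\sigma^{-2}\sum_{l\le s}\phi_l\phi_l^\top$. We use a standard recursion, as in \cite{dani}. By \eqref{eq:stream}, the cross term in $\|Y_s\|^2_{V_s^{-1}}$ has mean zero, so
\[
\E\|Y_s\|_{V_s^{-1}}^2\le\E\|Y_{s-1}\|_{V_{s-1}^{-1}}^2+\sigma^{-2}\,\E\|\phi_s\|_{V_s^{-1}}^2 .
\]
Moreover, $\sigma^{-2}\|\phi_s\|_{V_s^{-1}}^2=1-\det V_{s-1}/\det V_s\le\log(\det V_s/\det V_{s-1})$. Hence $\E\|Y_n\|_{V^{-1}}^2\le2\Psi_n$.

With the optimal weights $a_s=a_s(x)$,
\[
f(x)-\mu_Z(x)=h(x)+\Big\langle w,\phi(x)-\sum_sa_s\phi_s\Big\rangle-\sum_sa_sh(z_s)-\phi(x)^\top V^{-1}Y_n .
\]
By \eqref{eq:ridge} and Cauchy--Schwarz, we may take $W_1=\|w\|+\sqrt nW_0/\sigma+\|Y_n\|_{V^{-1}}$. Its $L^2$ norm is at most $2\sqrt{2\Psi_n}+\sqrt{C_2\beta\Psi_n}/\sigma$. Since $C_2\beta\ge4\sigma^2$ and $1+\sqrt2\le5/2$, the claim follows.
\end{proof}

The last lemma uses the notation from the proof of Theorem~\ref{thm:standard}. Its first part is in the spirit of disagreement coefficient bounds \cite{hanneke}, and it uses the barycentric spanners of \cite{awerbuch}.

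\begin{lemma}\label{lem:depth}
Fix a local model. Under Algorithm~\ref{alg}, every stream $Z$ of length $n\le H$ satisfies
\[
\PP(\dep_Z(x^*)\le b)\le100\,mq(b+L)/n\qquad\text{for all }b\ge0 .
\]
\end{lemma}
\begin{proof}
For a distribution $p$ on $\X$, put $\dep_p(x)=\min_{S\in\mathcal S(x)}p(S)$. We first show that
\begin{equation}\label{eq:pop}
p\{x:\dep_p(x)\le u\}\le4mqu\qquad\text{for }u>0 .
\end{equation}
Let $l=\lfloor1/(2u)\rfloor$, and draw $X_0,\dots,X_l$ independently from $p$. Call an index $a$ \emph{exposed} if some $S\in\mathcal S(X_a)$ contains no $X_{a'}$ with $a'\ne a$.

In each cell $c$, regard the sampled points as evaluation functionals on $U_c$. They are nonzero because $U_c$ contains the constants. Choose among them a basis of their span with maximal volume. By Cramer's rule, every other sampled functional in $c$ is a combination of this basis with coefficients in $[-1,1]$. Thus for $X_a\in c$ and any $g\in U_c$, some basis point $X_{a'}$ has $|g(X_{a'})|\ge|g(X_a)|/q$.

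Only basis indices can therefore be exposed, and there are at most $mq$ of them. By exchangeability, index $0$ is exposed with probability at most $mq/(l+1)\le2mqu$. On the other hand, if $\dep_p(X_0)\le u$, then index $0$ is exposed with conditional probability at least $1-lu\ge1/2$. This proves \eqref{eq:pop}.

Now condition on $f$, which fixes the at most $e^{2L}$ sets in $\mathcal S(x^*)$. For each such set $S$, \eqref{eq:stream} gives $\E[e^{-\mathbb I\{z_s\in S\}}\mid\mathcal G_s]\le e^{-p_s(S)/2}$. Apply Markov's inequality to the resulting supermartingale and take a union bound. With probability at least $1-e^{-L}$,
\[
\sum_sp_s(S)\le2\,\#\{s:z_s\in S\}+6L\qquad\text{for all }S\in\mathcal S(x^*).
\]
On this event, $\dep_Z(x^*)\le b$ implies $\sum_s\dep_{p_s}(x^*)\le2b+6L$. At least $n/2$ indices then satisfy $\dep_{p_s}(x^*)\le u:=(4b+12L)/n$.

We no longer condition on $f$. Since $x^*\mid\mathcal F_s\sim p_s$, \eqref{eq:pop} shows that the expected number of such indices is at most $4mqun$. By Markov's inequality, the probability in the lemma is at most
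\[
e^{-L}+8mqu\le\frac1n+\frac{32mq(b+3L)}n\le\frac{100\,mq(b+L)}n .\qedhere
\]
\end{proof}

\section{Local models for different kernels}
\begin{lemma}\label{lem:model}
For every $H\ge3$ there are local models with $L=O(q\log H)$, $\varepsilon\ge1/H$ and the following parameters.
\begin{enumerate}
\item (Linear kernel): $m=1$, $q=d+1$ and $\varepsilon=1/H$.
\item (Squared exponential kernel): $m=1$, $q=O(\log^dH)$ and $\varepsilon=O(\sqrt{\log H}/H)$.
\item (Mat\'ern kernel): $m\le h^{-d}$, $q=O(1)$ and $\varepsilon=O\big((h^\nu+1/H)\sqrt{\log H}\big)$, for any $h$ with $1/h\in\{1,\dots,H\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
With probability at least $1-1/(3H)$ we have $\|f\|_\infty\le C\sqrt{\log H}$. In each case, $\mathcal A_c$ will be a $1/H$-net, in the supremum norm, of a ball in $U_c$ whose radius is a large constant times $\sqrt{\log H}$. The volumetric bound gives $\log|\mathcal A_c|=O(q\log H)$. It remains to choose spaces $U_c$ that approximate $f$. For the linear kernel, take the affine functions.

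For the other two kernels, translate and rescale so that $\X\subset[0,1)^d$, and view $f$ as a stationary process on $\mathbb R^d$ with spectral measure $\rho$. Split $[0,1)^d$ into half-open cubes of side $h$. The cells are their nonempty intersections with $\X$.

Fix $R>0$ and an integer $p\ge1$. In the spectral representation of $f$, take the part with frequencies $\|\omega\|\le R$, and let $P_c$ be its Taylor polynomial of degree $p-1$ at a corner of the cube of $c$. We have $|e^{\mathrm iu}-\sum_{j<p}(\mathrm iu)^j/j!|\le|u|^p/p!$ for real $u$. So on that cube, $f(x)-P_c(x)$ is centered Gaussian with variance at most
\[
s^2=\rho(\|\omega\|>R)+\int_{\|\omega\|\le R}\bigg(\frac{(\sqrt d\,h\|\omega\|)^p}{p!}\bigg)^2\rho(d\omega).
\]
For the squared exponential kernel, $\rho$ is Gaussian. Taking $h=1$, $R=C\sqrt{\log H}$ and $p=\lceil C'\log H\rceil$ gives $s=O(1/H)$. For the Mat\'ern kernel, $\rho$ has density $O((1+\|\omega\|)^{-2\nu-d})$. Taking $R=1/h$ and $p=\lfloor\nu\rfloor+1$ gives $s=O(h^\nu)$.

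Both kernels satisfy $\E(f(x)-f(x'))^2\le C\|x-x'\|^a$ for some $a>0$. By the Kolmogorov--Chentsov theorem, $f$ is H\"older continuous on the unit cube, with an integrable H\"older constant. Hence there are a grid of $H^{O(1)}$ points and a rounding map $x\mapsto[x]$, which preserves each cube, such that $\sup_x|f(x)-f([x])|\le1/H$ with probability at least $1-1/(3H)$. With the same probability, a union bound gives $|f-P_c|\le Cs\sqrt{\log H}$ at all grid points of all these cubes.

Let $U_c$ consist of the functions $x\mapsto P([x])$ on $c$, where $P$ is a polynomial of degree less than $p$. Then $q\le p^d$. With probability at least $1-1/H$, the function $f$ is regular for some $\varepsilon=O((s+1/H)\sqrt{\log H})$.
\end{proof}

\end{document}
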